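\documentclass[10pt]{article}
\usepackage{mathptmx}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\err}{err}
\newcommand{\m}{\mathbf{m}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A potential function for Kolmogorov complexity\\ and its additivity formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that plain and prefix-free conditional complexities are, with $O(1)$-precision, increments of one function of a single string. We use this function to study all linear formulas in nested complexities. Every formula that holds with $O(1)$-precision uniformly in all oracles is a telescoping sum. The worst-case error of any formula on strings of length at most $n$ is $\Theta(n)$, $\Theta(\log n)$ or $O(\log\log n)$, and an algorithm tells which. Another algorithm decides whether the error is bounded by a linear function of the information that the strings have about the halting problem.
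\end{abstract}

\vspace{1cm}

For Shannon entropy, the chain rule $H(\xi,\eta)=H(\xi)+H(\eta|\xi)$ explains all linear identities. One rewrites each conditional entropy as a difference of two unconditional ones, and the identity is true exactly when everything cancels. By the Kolmogorov--Levin theorem~\cite{ZL}, the same recipe works for the complexities of $n$-bit strings if an error $O(\log n)$ is allowed. At this precision it does not matter whether we use the \emph{plain} complexity $C(y|x)$, the length of a shortest program that maps $x$ to $y$, or the \emph{prefix-free} complexity $K(y|x)$, where programs must be self-delimiting. (See~\cite{LV} for the background.)

For smaller errors this recipe fails, and the formulas that survive have complexities inside their conditions. Levin and G\'acs~\cite{Gacs} and Chaitin~\cite{Chaitin} proved that
\begin{equation}\label{LG}
K(y,z|x)=K(y|x)+K(z|x,y,K(y|x))+O(1).
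\end{equation}
Levin~\cite{Levin76} connected the two versions of complexity by
\begin{equation}\label{L}
C(y|x)=K(y|x,C(y|x))+O(1),
\end{equation}
and Bauwens and Shen~\cite{BS} found that
\begin{equation}\label{BS}
C(a,b)=K(a|C(a,b))+C(b|a,C(a,b))+O(1).
\end{equation}
Similar formulas can be false. For example, $K(K(x)|x)$ can be as large as $\log n-O(1)$~\cite{Gacs,BS14}, so the last condition in~\eqref{LG} cannot be dropped. Others, such as Solovay's $K(x)\approx C(x)+C(C(x))$, hold with error $O(\log\log n)$; see~\cite{Bauwens}. These works treat the formulas one at a time, and we know of no earlier result about all of them.

In this note we consider all linear formulas in plain and prefix-free complexities, with any number of strings and any depth of nesting. Theorem~\ref{potential} gives a function that plays the role of unconditional entropy with $O(1)$-precision. Theorem~\ref{telescope} shows that cancellation of its values is the only source of $O(1)$-exact formulas that hold relative to all oracles. Theorem~\ref{logs} decides which formulas have error $o(\log n)$. Theorem~\ref{shallow} decides which formulas are exact for strings that have bounded information about the halting problem. We do not obtain an algorithm that recognizes $O(1)$-exactness for all strings; see the final remark.

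Integers and tuples are identified with their encodings, $\varepsilon$ is the empty string, and $K(x)=K(x|\varepsilon)$. The \emph{distance} between $x$ and $y$ is $K(x|y)+K(y|x)$. In error terms, $\log t$ means $\log_2(2+t)$. We write $\m(y|x)=2^{-K(y|x)}$ and use the coding theorem: every lower semicomputable $P\ge0$ with $\sum_yP(y|x)\le1$ satisfies $P=O(\m)$. This theorem and \eqref{LG}--\eqref{BS} hold relative to every oracle, with the same constants.

\begin{theorem}\label{potential}
There is an integer-valued function $\Phi$ on strings such that $\Phi(\varepsilon)=0$ and, for all $x$ and $y$,
\begin{align}
\Phi(y)&\le\Phi(x)+K(y|x)+O(1),\label{lip}\\
k&=\Phi(x,y,k)-\Phi(x)+O(1)&&\text{for }k=K(y|x),\label{PK}\\
c&=\Phi(x,y,c)-\Phi(x,c)+O(1)&&\text{for }c=C(y|x).\label{PC}
\end{align}
This function is unique up to $O(1)$. It determines both complexities: an integer that satisfies the equation in~\eqref{PK} or~\eqref{PC} with error $e$ is within $O(e+1)$ of $K(y|x)$ or $C(y|x)$, respectively.
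\end{theorem}

\begin{proof}
Say that $z$ \emph{covers} $x$ with error $e$ if $K(x,K(z|x)\,|\,z)\le e$. If no error is mentioned, it is $O(1)$.

Any fixed number of strings $x_1,\dots,x_m$ have a common cover. To see this we use a fixed point argument like the one in \cite[Proposition~2]{BS}. For $a\in\mathbb Z^m$ let $f(a)$ be the vector with coordinates $K(x_1,\dots,x_m,a\,|\,x_i)$. In the maximum norm, $\|f(a)-f(b)\|=O(\log\|a-b\|)$. Choose $a$ that minimizes $\delta=\|f(a)-a\|$. Then $\delta\le\|f(f(a))-f(a)\|=O(\log\delta)$, so $\delta=O(1)$. Hence $z=(x_1,\dots,x_m,a)$ covers every $x_i$.

Now let $z$ and $z'$ both cover $x$ with error $e$. By~\eqref{LG},
\[
K(z,z'|x)=K(z|x)+K(z'|z)+O(e+1),
\]
and the same holds with $z$ and $z'$ exchanged. Therefore
\[
K(z|x)-K(z'|x)=K(z|z')-K(z'|z)+O(e+1).
\]
The main term on the right does not contain $x$. So for two strings $x$ and $y$ the difference $K(z|x)-K(z|y)$ is the same, up to $O(e+1)$, for all their common covers $z$ with error $e$.

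Define $\Phi(x)=K(z)-K(z|x)$, where $z$ is a common cover of $\varepsilon$ and $x$ constructed as above. Comparing with a common cover of $\varepsilon$, $x$ and $y$, we obtain
\begin{equation}\label{cover}
\Phi(y)-\Phi(x)=K(z|x)-K(z|y)+O(e+1)
\quad\text{whenever $z$ covers $x$ and $y$ with error $e$.}
\end{equation}
This gives~\eqref{lip}, since $K(z|x)\le K(y|x)+K(z|y)+O(1)$. For~\eqref{PK}, let $z$ cover $x$ and $(x,y,k)$. Then $z$ determines $y$, so by~\eqref{LG}
\[
K(z|x)=K(y,z|x)+O(1)=k+K(z|x,y,k)+O(1),
\]
and~\eqref{cover} applies. For~\eqref{PC}, use~\eqref{PK} with $(x,c)$ in place of $x$; in this case $k=c+O(1)$ by~\eqref{L}.

Suppose that $\Phi'$ has the same properties and that $z$ covers $\varepsilon$ and $x$. By \eqref{lip} and~\eqref{PK}, $K(z|x)=\Phi'(z)-\Phi'(x)$ and $K(z)=\Phi'(z)$ up to $O(1)$. So $\Phi'=\Phi+O(1)$.

Finally, changing $k$ or $c$ by $\delta$ changes the right hand side of its equation by $O(\log\delta)$. A solution with error $e$ therefore differs from the true value by some $\delta\le e+O(\log\delta)$, and $\delta=O(e+1)$. (This last argument is standard for~\eqref{L}; see \cite[Lemma~1]{Bauwens}.)
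\end{proof}

We call $\Phi$ the \emph{potential}. Bennett et al.~\cite{BGLVZ} used $K$ itself as a potential for the thermodynamic cost of a computation. For~\eqref{PK} a different function is needed, as the last of the following observations shows.

\begin{itemize}
\item Put $\Phi(y|x)=\Phi(x,y)-\Phi(x)$; this quantity obeys the chain rule without extra conditions. Then $K(y|x)$ is the solution of $k=\Phi(y,k|x)$, and $C(y|x)$ is the solution of $c=\Phi(y|x,c)$. The two complexities differ only in whether the length of the program is produced or given.

\item By~\eqref{lip}, $|\Phi(x)-\Phi(y)|$ is at most the distance between $x$ and $y$, plus $O(1)$. In particular,
\begin{equation}\label{rough}
\Phi(x,y)-\Phi(x)=K(y|x)+O(\log K(y|x)).
\end{equation}

\item For the empty condition we get $K(x)=\Phi(x,K(x))+O(1)$. Together with~\eqref{rough}, this gives
\begin{equation}\label{KPhi}
K(x)-\Phi(x)=e+O(\log e),\qquad\text{where }e=K(K(x)|x).
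\end{equation}
\end{itemize}

\medskip

Let us say precisely what a formula is. An \emph{atom} is one of the variables $x_1,\dots,x_p$ or a term. A \emph{term} is an expression $K(U|V)$ or $C(U|V)$, where $U$ and $V$ are finite sets of previously constructed atoms. A \emph{formula} $F$ is a sum of terms with signs $\pm$, repetitions being allowed. Its value is the error in the equality $F=0$. From now on, constants may depend on $F$.

Let $\At$ be the set of all atoms that occur in $F$ at any depth. An \emph{assignment} $X$ gives a string to each variable and an integer to each term in $\At$. It is \emph{true} if every term gets its actual value. For $A\subseteq\At$ we write $X_A$ for the tuple of values of the atoms in $A$. Each term $s$ has two \emph{ends}:
\[
s^+=U\cup V\cup\{s\},\qquad
s^-=\begin{cases}V&\text{if }s=K(U|V),\\ V\cup\{s\}&\text{if }s=C(U|V).\end{cases}
\]
For a function $\psi$ on subsets of $\At$ put $\partial\psi(s)=\psi(s^+)-\psi(s^-)$.

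For a summand $+s$ of $F$ we call the end $s^+$ positive and $s^-$ negative; for a summand $-s$ the roles are reversed. The \emph{weight} $w_A$ of a set $A$ is the number of its occurrences as a positive end minus the number of its occurrences as a negative end. The weight of a family of sets is the sum of their weights. We have $\sum_Aw_A=0$, and by Theorem~\ref{potential} every true assignment satisfies
\begin{equation}\label{sum}
F=\sum_A w_A\,\Phi(X_A)+O(1).
\end{equation}
The next lemma allows us to guess the values of all nested terms at once and check them afterwards.

\begin{lemma}\label{guess}
Let $Y$ be an assignment such that $|Y_s-\Phi(Y_{s^+})+\Phi(Y_{s^-})|\le e$ for all terms $s\in\At$. Then the true assignment $X$ with the same values of the variables satisfies $X_s=Y_s+O(e+1)$ for all terms $s\in\At$.
\end{lemma}

\begin{proof}
Use induction on the depth of $s$. Replacing the values of its arguments by the true ones changes both potentials by $O(\log e)$. Now apply the last claim of Theorem~\ref{potential}.
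\end{proof}

Consider~\eqref{BS}, and denote its three terms by $c$, $k$ and $l$. The six ends of $c-k-l$ split into pairs of opposite signs:
\[
(c)\text{ and }(c),\qquad (a,c,k)\text{ and }(a,c,l),\qquad (a,b,c)\text{ and }(a,b,c,l).
\]
In each pair the distance is $O(1)$. For the second pair this follows from $k+l=c+O(1)$. For the third, note that $a,b,c$ and $O(1)$ further bits give $k+l$, and we can approximate $k$ and $l$ from above until this sum is reached. So the sum~\eqref{sum} telescopes. This is forced for every formula that is exact relative to all oracles.

\begin{theorem}\label{telescope}
For every formula $F$ the following are equivalent.
\begin{itemize}
\item[\textup{(a)}] $|F|$ is bounded by one constant for all oracles and all values of the variables.
\item[\textup{(b)}] There is a constant $c$ such that, for every oracle and every true assignment, the positive ends can be matched with the negative ends so that matched tuples are at distance at most $c$.
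\end{itemize}
Here all complexities and distances are relative to the oracle.
\end{theorem}

\begin{proof}
By \eqref{lip} and~\eqref{sum}, (b) implies (a). For the converse, the idea is to add an oracle that makes one unmatched tuple cheaper and changes nothing else.

Suppose that (b) fails, and take a counterexample for each $c$. Passing to a subsequence, we may assume that for all $A,B\subseteq\At$ the number $K(X_B|X_A)$ either is bounded or tends to infinity. Write $B\preceq A$ in the first case. This is a preorder. One of its equivalence classes has nonzero weight, since otherwise we could match the ends within the classes. Fix $B$ in a maximal class of nonzero weight. Let $\beta(A)=1$ if $B\preceq A$ and $\beta(A)=0$ otherwise. Then $w^*=\sum_Aw_A\beta(A)\ne0$.

Fix a large $d$, and choose a counterexample in which $K(X_B|X_A)\ge d$ whenever $\beta(A)=0$. Everything below is relative to its oracle, and the constants do not depend on $d$. Let $z$ be the common cover of all $X_A$ constructed in Theorem~\ref{potential}. It contains $X_B$ as a component, so $X_B=b(z)$ for a fixed total computable function $b$.

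Let $G$ be a random set that contains each string independently with probability $2^{-d}$. A superscript $G$ means that $G$ is added to the oracle. Write $\E'$ for the expectation conditional on $X_B\in G$. We have
\begin{align*}
\E'\,\m^G(z|X_A)&\le 2^d\,\E\,\m^G(z|X_A)=O(2^d\,\m(z|X_A,d)),\\
\E'\,\m^G(z|X_A)&=O(\m(z|X_A,X_B,d)),\\
\E'\sum_{z':\,b(z')\in G}\m(z'|X_A)&\le 2^{-d}+O(\m(X_B|X_A)).
\end{align*}
The first two lines hold because the average of $\m^G$ over a computable distribution is a lower semicomputable semimeasure. In the third line we separate the strings $z'$ with $b(z')=X_B$ from the others. By Markov's inequality, some $G\ni X_B$ satisfies these finitely many bounds without the expectations, up to a constant factor. Fix this $G$.

If $\beta(A)=1$, the second line shows that $K^G(z|X_A)=K(z|X_A)+O(\log d)$. If $\beta(A)=0$, the sum in the third line is $O(2^{-d})$. Multiply its summands by a small constant times $2^d$, and enumerate them from below as long as their total is at most~$1$. The coding theorem gives $K^G(z|X_A)\le K(z|X_A)-d+O(\log d)$, and the first line gives the reverse inequality. In both cases
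\[
K^G(z|X_A)=K(z|X_A)-d+d\beta(A)+O(\log d).
\]
So relative to the new oracle, $z$ covers every $X_A$ with error $O(\log d)$. By~\eqref{cover},
\[
\Phi^G(X_{s^+})-\Phi^G(X_{s^-})=X_s-d\,\partial\beta(s)+O(\log d).
\]
Keep the variables and put $Y_s=X_s-d\,\partial\beta(s)$. Each $Y_A$ is at distance $O(\log d)$ from $X_A$, so Lemma~\ref{guess} applies to $Y$ and the new oracle with $e=O(\log d)$. Thus adding $G$ changes the value of $F$ by $-w^*d+O(\log d)$. Since $d$ is arbitrary, (a) fails.
\end{proof}

The matching in (b) is allowed to depend on the strings. For an example, let $e_1=K(K(x)|x,y,K(y))$ and $e_2=K(K(y)|x,y,K(x))$. One of these numbers is $O(1)$: when the later of the two shortest programs has appeared, both complexities are known. Hence
\[
C(z|e_1)+C(z|e_2)=C(z)+C(z|e_1,e_2)+O(1),
\]
and the terms cancel in one of two ways, according to which program appears first.

\medskip

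One may now ask how to recognize a correct formula from its text. For the logarithmic part of the error there is a finite criterion, and it needs no oracles.

For $A\subseteq\At$ let $I(A)=\{i: x_i\in A\}$; variables inside terms are not counted. For a function $h$ on subsets of $\{1,\dots,p\}$ and a term $s$, put $\ell_s(h)=h(I(s^+))-h(I(s^-))$. A \emph{test} is a pair $(I,\psi)$, where $I\subseteq\{1,\dots,p\}$ and $\psi$ is an integer-valued function on all subsets of $\{1,\dots,p\}$ that satisfies $\psi(\varnothing)=0$ and is nondecreasing on the subsets of $I$. A set $A$ is \emph{blind} to the test if $I(A)\subseteq I$ and $\ell_s(\psi)=0$ for all terms $s\in A$. The formula \emph{passes} the test if the family of blind sets has weight zero.

\begin{theorem}\label{logs}
Let $\err_F(n)$ be the maximum of $|F|$ over strings of length at most $n$.
\begin{itemize}
\item[\textup{(a)}] If $F$ fails a test with $\psi=0$, then $\err_F(n)=\Theta(n)$.
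\item[\textup{(b)}] If $F$ passes all such tests but fails another one, then $\err_F(n)=\Theta(\log n)$.
\item[\textup{(c)}] If $F$ passes all tests, then $\err_F(n)=O(\log\log n)$.
\end{itemize}
Given $F$, one can compute which case holds.
\end{theorem}

For (b) we need a version of G\'acs' theorem on the complexity of complexity for several strings at once. Its proof is a variant of the game argument of Kalinina, Bauwens and Shen; see~\cite{BS14}.

\begin{lemma}\label{boxes}
Fix $q\ge0$, and let $N=4^j$ with $j\ge2$. There are $r<2^j$ and a tuple $u=(u_1,\dots,u_q)$ of $N$-bit strings such that a fixed algorithm computes the $r$-bit prefixes of all $u_t$ from $(N,r)$, and
\[
K(u|N,r)\ge q(N-r)-1,\qquad K(r|u,N)\ge j-2 .
\]
\end{lemma}

\begin{proof}
Mark the number $r$ for the tuple $u$ when we discover that $K(r|u,N)<j-2$. Each $u$ gets fewer than $2^{j-2}$ marks. We construct sets $Q_0\supseteq Q_1\supseteq\dots$, where $Q_r$ consists of all tuples with some prescribed $r$-bit prefixes. At stage $r$, wait until $r$ is marked for at least half of $Q_r$. Then split $Q_r$ into $2^q$ equal parts according to the next bits. Let $Q_{r+1}$ be a part in which the average number of marks among $0,\dots,r$ is currently largest.

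By induction this average is at least $(r+1)/2$, so some stage $r<2^j$ never ends. The second inequality then holds for more than half of $Q_r$, and the first one fails for less than half.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{logs}]
The outcome of a test depends only on $I$ and on the signs of the numbers $\ell_s(\psi)$. The possible sign patterns can be found by linear programming, which proves the last claim.

Write $x_J=(x_i)_{i\in J}$, and let $h(J)=K(x_J)$ and $h(\varnothing)=0$. The value of every term has complexity $O(\log n)$, so the Kolmogorov--Levin theorem gives
\begin{equation}\label{first}
X_s=\ell_s(h)+O(\log n),\qquad F=\sum_Aw_A\,h(I(A))+O(\log n).
\end{equation}

(a) Suppose that $F$ fails the test $(I,0)$. Take $x_i=\varepsilon$ for $i\in I$, and let all other $x_i$ be the same incompressible $n$-bit string. Then~\eqref{first} gives $|F|=\Omega(n)$. The bound $O(n)$ is clear.

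(b) Since all tests $(J,0)$ are passed, induction on $J$ shows that
\begin{equation}\label{balanced}
\sum_{A:\,I(A)=J}w_A=0\quad\text{for every }J .
\end{equation}
So $F=O(\log n)$ by~\eqref{first}. Let $(I,\psi)$ be a test whose blind sets have weight $w^*\ne0$. We construct strings whose complexities move in the direction $\psi$ by an amount that cannot be found from $x_I$.

Apply Lemma~\ref{boxes} with $q=\psi(I)$ and large $j$. The function $\psi(J)-\psi(J\cap I)$ vanishes on the subsets of $I$. By M\"obius inversion it equals $\sum_{T\subseteq J}\gamma_T$ for some integers $\gamma_T$, with $\gamma_T=0$ for $T\subseteq I$. As usual, to \emph{share} an $N$-bit secret in a nonempty set $T$ means to give the members of $T$ uniformly random $N$-bit strings whose XOR is the secret. Perform the following sharings independently.
\begin{itemize}
\item For each $t=1,\dots,q$, share $u_t$ in every $T\subseteq I$ such that $\psi(T)\ge t$.
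\item For each $T\not\subseteq I$, choose uniformly a string $v_T$ that starts with $N/2+\gamma_Tr$ zeros, and share it in $T$.
\end{itemize}
Let $x_i$ be the list of shares received by $i$, with $r$ appended if $i\notin I$. Its length is $O(N)$.

If $u$ ranges over all tuples with the prescribed prefixes, the possible collections of shares form an affine space $H$ over $\mathbb F_2$, computable from $(N,r)$. Let us find the dimension of its projection onto $J$. A sharing in $T\not\subseteq J$ contributes $N|T\cap J|$. A sharing in $T\subseteq J$ contributes $N(|T|-1)$ and reveals its secret. By the monotonicity of $\psi$, the revealed $u_t$ are those with $t\le\psi(J\cap I)$, and each has $N-r$ free bits. A revealed $v_T$ has $N/2-\gamma_Tr$ free bits. So the dimension is $a_JN-r\psi(J)$, where the rational number $a_J$ does not depend on $N$ and $r$.

For our particular $u$, the first inequality of Lemma~\ref{boxes} and the Kolmogorov--Levin theorem show that $K(x|N,r)\ge\dim H-O(\log N)$ with probability at least $3/4$. In this case every projection of $x$ is also almost incompressible:
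\[
h(J)=a_JN-r\psi(J)+O(\log N).
\]
Next, the shares of $v_T$ held in $I$ are uniform, so $x_I$ can be sampled from $(u,N)$ without knowing $r$. Hence $\E\,\m(r|x_I)=O(\m(r|u,N))=O(2^{-j})$, and $K(r|x_I)\ge j-O(1)$ with probability at least $3/4$. Fix $x$ with both properties. Then $K(r|x_J)=j+O(\log j)$ for all $J\subseteq I$.

By~\eqref{first}, each $X_s$ is a fixed multiple of $N$, minus $r\ell_s(\psi)$, plus $O(j)$. Both $N$ and the last summand have complexity $O(\log j)$. So $X_A$ is at distance $O(\log j)$ from $x_{I(A)}$ if $A$ is blind, and from $(x_{I(A)},r)$ if it is not. By~\eqref{rough}, up to $O(\log j)$, the potential $\Phi(X_A)$ equals $\Phi(x_{I(A)},r)-j$ in the first case and $\Phi(x_{I(A)},r)$ in the second. Now \eqref{sum} and~\eqref{balanced} give $F=-w^*j+O(\log j)$. For every large $n$ we can take $j=\frac12\log n-O(1)$.

(c) Call a quantity \emph{small} if it is $O(\log\log n)$ for all $n$ and all strings of length at most $n$. Write $B\preceq A$ if $K(X_B|X_A)$ is small. It is enough to show that for each $A$ the family $\{B:B\preceq A\}$ is the blind family of some test. Indeed, induction along $\preceq$ then shows that every equivalence class has weight zero, and $F$ is small by~\eqref{sum}.

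Fix $A$. Let $I$ be the set of all $i$ such that $K(x_i|X_A)$ is small. Let $L$ be the vector space of rational linear forms $\ell$, in the coordinates $h(J)$ with $J\ne\varnothing$, such that $K(\ell(h)|X_A)$ is small. By~\eqref{first}, $B\preceq A$ holds exactly when $I(B)\subseteq I$ and $\ell_s\in L$ for all terms $s\in B$.

List all the forms $g_i=h(J_i')-h(J_i)$ with $J_i\subset J_i'\subseteq I$ that are not in $L$. We claim that no combination $\sum\alpha_ig_i$ with rational $\alpha_i\ge0$, not all zero, belongs to $L$. Otherwise $X_A$ and $O(\log\log n)$ further bits give $x_I$ and the exact value of $\sum\alpha_iK(x_{J_i'}|x_{J_i})$. Approximating the summands from above until this value is reached, we find all those with $\alpha_i>0$. The corresponding $g_i$ then belong to $L$, a contradiction.

By linear programming duality (Gordan's theorem, applied modulo $L$), there is a rational $\psi$ on which $L$ vanishes and all $g_i$ are positive. A small perturbation preserves these properties and makes $\ell_s(\psi)\ne0$ for all $\ell_s\notin L$. After clearing denominators, $(I,\psi)$ is the required test.
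\end{proof}

Several known estimates now become short computations.

\begin{itemize}
\item The formula $K(K(x)|x)$ fails the test with $I=\{1\}$ and $\psi(I)=1$, since the only blind end is $\{x\}$. This is G\'acs' lower bound, up to a constant factor.
\item Exchange $K$ and $C$ in the two outer terms on the right of~\eqref{BS}. Take $I=\varnothing$, and let $\psi$ be $1$ on $\{a\}$ and $0$ elsewhere. The only blind end is $\{C(a,b)\}$, so the error is $\Theta(\log n)$; compare the counterexample in~\cite{BS}.
\item Solovay's formula $K(x)-C(x)-C(C(x))$ passes all tests.
\end{itemize}

\medskip

Below $\log\log n$ there are infinitely many further scales. We can treat all of them at once if we disregard errors caused by information about the halting problem. Write $K'$ for prefix-free complexity with the oracle $0'$, and measure this information, in the spirit of Levin~\cite{Levin84}, by
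\[
\chi(x)=\max\{1,\,K(x)-K'(x)\}.
\]
Since $\sum_x\m(x)2^{\chi(x)}<\infty$, a randomized algorithm produces a string with $\chi(x)>t$ with probability $O(2^{-t})$.

\begin{theorem}\label{shallow}
Every formula $F$ has exactly one of the following properties, and given $F$ one can compute which.
\begin{itemize}
\item[\textup{(a)}] $|F|=O(\chi(x))$ for all tuples $x=(x_1,\dots,x_p)$.
\item[\textup{(b)}] For every large $d$ there is a tuple $x$ with $|F|\ge d$ and $\chi(x)=O(\log d)$, whose length is bounded by a fixed iterate of the exponential function at $d$.
\end{itemize}
\end{theorem}

In case (b), $\err_F(n)$ is eventually at least a fixed iterate of $\log n$. We start with a lemma. Its proof uses the standard connection between running times and the bits of the halting probability $\Omega$.

\begin{lemma}\label{halting}
If $X$ is the true assignment for $x$ and $U\subseteq V\subseteq\At$, then $K(X_V|X_U)\le K'(X_V|X_U)+O(\chi(x))$.
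\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{cc}
K(s|u,v)=O(\chi(u,v))\quad\text{for }s=K(u|v)\text{ and for }s=C(u|v).
\end{equation}
Let $t_j$ be the first time when the total weight of halted programs reaches the number formed by the first $j$ bits of $\Omega$, with $t_0=0$. Programs that halt later have total weight at most $2^{-j}$. Take the least $j\ge1$ such that a shortest program for $(u,v)$ halts by time $t_j$. Given $j$, the oracle $0'$ can find $t_{j-1}$ and multiply the weights of all later programs by $2^{j-1}$. So $K'(u,v)\le K(u,v)-j+O(\log j)$, and $j=O(\chi(u,v))$.

Let $P(u',v')$ be the total weight of the programs that produce $(u',v')$ by time $t_j$. This finite table has complexity $O(j)$. We have $P=O(\m)$ and $P(u,v)\ge\m(u,v)$. It is enough to compute both complexities from $u$, $v$ and $P$ with error $O(j)$.

Let $k$ be the integer part of $\log_2(\sum_{u'}P(u',v)/P(u,v))$. Then $K(u|v)\le k+O(j)$. Also $2^k\m(u,v)=O(\m(v))$, so $k\le K(u,v)-K(v)+O(1)\le K(u|v)+O(1)$.

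For each $v'$, rank the strings $u'$ by decreasing $P(u',v')$. Suppose that for $v'=v$ the rank of $u$ lies in $[2^c,2^{c+1})$. Then $K(u|v,c)\le c+O(j)$. Assigning to $(v',i)$ the total weight of the ranks in $[2^{i-1},2^i)$ defines a semimeasure. For $c\ge1$ its value at $(v,c)$ is at least $2^{c-1}P(u,v)$. So $K(v,c)\le K(u,v)-c+O(j)$, and hence $K(u|v,c)\ge c-O(j)$; for $c=0$ this is trivial. Thus $K(u|v,c)=c+O(j)$. By~\eqref{L}, the number $\delta=|C(u|v)-c|$ is $O(j+\log\delta)$, so $\delta=O(j)$. This proves~\eqref{cc}.

Next, $K'(y,z)\le K'(y)+K(z|y,K(y))+O(1)$, because $0'$ computes $K(y)$. Comparing with~\eqref{LG}, we get $\chi(y)\le\chi(y,z)+O(1)$. Now append the values of the terms to $x$ one by one, inner terms first. By~\eqref{cc}, each step increases $\chi$ by at most a constant factor. So $\chi(X_A)=O(\chi(x))$ for every $A$. Using \eqref{LG} and~\eqref{cc} once more, we obtain, with errors $O(\chi(x))$,
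\[
K(X_V|X_U)\le K(X_V)-K(X_U)\le K'(X_V)-K'(X_U)\le K'(X_V|X_U).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{shallow}]
The two properties exclude each other. The algorithm builds a list $(S_1,\psi_1),(S_2,\psi_2),\dots$, where $S_i\subseteq\At$ and $\psi_i$ is an integer-valued function on subsets of $\At$. Informally, $\psi_i$ is a way to change the potential that the atoms of $S_i$ do not notice.

Let $\cl_iU$ be the intersection of those sets among $S_1,\dots,S_i$ that contain $U$, or $\At$ if there are none. After $i$ steps, a pair $(S,\psi)$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $\psi(U)=\psi(\cl_iU)$ for all $U$;
\item[(A2)] $\psi(U)=0$ for all $U\subseteq\cl_iS$;
\item[(A3)] for every term $s$, we have $\partial\psi(s)=0$ if and only if $s\in S$.
\end{itemize}
As long as there is an admissible pair with a new set $S$, append it to the list. Finding such a pair is a problem of linear algebra. Suppose that the process stops after $m$ steps, and write $\cl=\cl_m$. Group the subsets of $\At$ into classes according to their closure. The algorithm answers (a) if every class has weight zero, and (b) otherwise.

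\smallskip
\emph{The answer} (a) \emph{is correct.} By~\eqref{sum}, it suffices to prove that the number
\[
D(X)=1+\max_U K(X_{\cl U}|X_U)
\]
is $O(\chi(x))$ for true assignments $X$. Fix $U$. The set $\cl U$ has the same variables as $U$, because each pair $(\At\setminus\{x_i\},0)$ is always admissible. Consider the following linear forms in $\psi$:
\begin{equation}\label{forms}
\psi(V)-\psi(\cl V)\ \ (V\subseteq\At),\qquad
\psi(V)\ \ (V\subseteq\cl U),\qquad
\partial\psi(t)\ \ (t\text{ a term in }U).
\end{equation}
We claim that for each term $s\in\cl U$ the form $\partial\psi(s)$ is a linear combination of them.

Let a rational $\psi$ annihilate all forms~\eqref{forms}; we must show that $\partial\psi$ vanishes on $\cl U$. For every $S_i\supseteq U$, the function $\psi_i$ annihilates these forms too, and $\partial\psi_i$ vanishes on $\cl U$. Each term outside $\cl U$ lies outside one of these $S_i$. So by adding a generic combination of these $\psi_i$ we can make $\partial\psi$ nonzero outside $\cl U$ without changing it inside. Let $S$ consist of the variables of $U$ and the terms where $\partial\psi=0$. Then $U\subseteq S\subseteq\cl U$, and $(S,\psi)$ is admissible after clearing denominators. The process has stopped, so $S$ is in the list. Hence $S=\cl U$, which proves the claim.

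Now let $D=D(X)$, and let $X'$ be any true assignment with $X'_U=X_U$ and $D(X')\le D$. Let $\Delta$ be the maximum of $|X_s-X'_s|$ over the terms $s\in\cl U$ (zero if there are none). Apply the claim to $\psi(V)=\Phi(X_V)-\Phi(X'_V)$. By Theorem~\ref{potential}, $\partial\psi(s)=X_s-X'_s+O(1)$, and the three kinds of forms in~\eqref{forms} have values $O(D)$, $O(\log\Delta)$ and $O(1)$. So $\Delta=O(D+\log\Delta)$, and $\Delta=O(D)$.

Given $X_U$ and $D$, the oracle $0'$ can find some such $X'$ by exhaustive search. Therefore $K'(X_{\cl U}|X_U)=O(\log D)$. This holds for every $U$, so Lemma~\ref{halting} gives $D=O(\log D+\chi(x))$, and $D=O(\chi(x))$.

\smallskip
\emph{The answer} (b) \emph{is correct.} We choose a random number $r_i$ for each $i\le m$, and arrange that exactly the atoms outside $S_i$ contain it. Variables will contain it literally, and terms will contain it among the digits of their values.

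Put $T(U)=\{i\le m:U\not\subseteq S_i\}$. Then $T(U\cup V)=T(U)\cup T(V)$, and two sets are in the same class exactly when they have the same $T$. By (A1), $\psi_i(U)$ is a function of $T(U)\cap\{1,\dots,i-1\}$. Extend this function by zero to the other subsets of $\{1,\dots,i-1\}$. By (A2) it vanishes on those contained in $T(S_i)$. M\"obius inversion gives integers $\gamma_i(T)$ such that
\[
\psi_i(U)=\sum_{T\subseteq T(U)}\gamma_i(T),
\]
where $\gamma_i(T)\ne0$ only if $T\subseteq\{1,\dots,i-1\}$ and $T\not\subseteq T(S_i)$. Since $U\subseteq S_i$ implies $T(U)\subseteq T(S_i)$, we have:
\begin{equation}\label{visible}
\text{if }\gamma_i(T)\ne0\text{ and }T\subseteq T(U),\text{ then }i\in T(U).
\end{equation}

We need parameters $M_i$ and $N_i$ for $i\le m$, and $G_T$ for nonempty $T\subseteq\{1,\dots,m\}$. List them in the order
\[
M_m,\ \ (G_T)_{\max T=m},\ \ N_m,\ \ M_{m-1},\ \ (G_T)_{\max T=m-1},\ \ N_{m-1},\ \dots,\ N_1 .
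\]
The first one is $d$, and each next one is $4$ raised to the previous one. Let $r_i$ be an $N_i$-bit string, also read as an integer, and put
\[
c_T=G_T-\sum_i\gamma_i(T)M_ir_i .
\]
Only indices $i>\max T$ contribute, so $G_T/2\le c_T\le2G_T$ for large $d$. For each $T$ and each $j\in T$, reserve a field of $2G_T$ bits in $r_j$; there is enough room to make all fields disjoint. Let $f_T=2^{c_T}$ if the XOR of the fields reserved for $T$ starts with $c_T$ zeros, and $f_T=0$ otherwise. Define
\[
\mu(r)=\prod_i2^{-N_i}\prod_Tf_T,\qquad
\phi(U)=\sum_{i\in T(U)}N_i-\sum_{\varnothing\ne T\subseteq T(U)}c_T .
\]
By~\eqref{visible}, $\phi(U)$ depends only on $d$ and on the subtuple $r_{T(U)}$.

Let us sum $\mu$ over the strings $r_j$ with $j\notin T(U)$, in increasing order of $j$. We claim that the step for $r_j$ just removes $2^{-N_j}$ and the remaining factors $f_T$ with $j\in T$. Indeed, before this step every remaining $T$ satisfies $T\cap\{1,\dots,j-1\}\subseteq T(U)$. So by~\eqref{visible} no remaining $c_T$ depends on $r_j$. The factors with $j\in T$ read disjoint fields of $r_j$, and each has mean~$1$, which proves the claim. Taking $U=\varnothing$, we see that $\mu$ is a probability distribution. In general, if $\mu(r)>0$, the marginal probability of $r_{T(U)}$ is $2^{-\phi(U)}$.

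Since $\sum_r2^{-K'(r)}\le1$, we can fix $r$ with $\mu(r)>0$ and $K'(r)\ge-\log_2\mu(r)$. The distribution is computable from $d$, so
\[
K(r_{T(U)})\le\phi(U)+O(\log d),\qquad
K(r|r_{T(U)})\le-\log_2\mu(r)-\phi(U)+O(\log d).
\]
It follows that both $K(r_{T(U)})$ and $K'(r_{T(U)})$ equal $\phi(U)+O(\log d)$. As $\phi(U)$ is computable from $r_{T(U)}$ and $d$, equation~\eqref{KPhi} gives $\Phi(r_{T(U)})=\phi(U)+O(\log d)$.

Define an assignment $Y$. A variable $x_i$ gets the value $r_{T(\{x_i\})}$. Thus $\chi(x)=O(\log d)$, and the length of $x$ is $O(N_1)$, as required. A term $s$ gets the value
\[
Y_s=\partial\phi(s)=(\text{a number computable from }d)+\sum_i\partial\psi_i(s)\,M_ir_i .
\]
By (A3), the coefficient $\partial\psi_i(s)$ is nonzero exactly for $i\in T(\{s\})$. The summands with indices greater than $i$ add up to less than $M_i/2$ in absolute value. So, given $d$, these $r_i$ can be recovered from $Y_s$ one by one, by rounding. Hence each $Y_U$ is at distance $O(\log d)$ from $r_{T(U)}$, and Lemma~\ref{guess} applies with $e=O(\log d)$. The true value of the formula is therefore
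\[
F=\sum_Aw_A\phi(A)+O(\log d)=\sum_iv_{\{i\}}N_i-\sum_{T\ne\varnothing}v_Tc_T+O(\log d),
\qquad v_T=\sum_{A:\,T\subseteq T(A)}w_A .
\]
Among the classes of nonzero weight, take one whose set $T$ is maximal under inclusion. Then $v_T\ne0$, and $T\ne\varnothing$ because $v_\varnothing=0$. The numbers $N_i$ and $c_T$ are within a factor $2$ of distinct members of our rapidly growing list, all at least $4^d$. The largest one with a nonzero coefficient dominates the sum, and $|F|\ge d$ for large $d$.
\end{proof}

\begin{remark}
A formula that is $O(1)$-exact for all strings must be in case \textup{(c)} of Theorem~\ref{logs} and in case \textup{(a)} of Theorem~\ref{shallow}. These two decidable conditions are not sufficient: the term $K(K(K(x)|x))$ satisfies both and is unbounded. We do not know whether $O(1)$-exactness for all strings is decidable. For formulas that are required to hold relative to all oracles, Theorem~\ref{telescope} reduces this problem to one that no longer involves addition: which complexities can be computed from which others, with a bounded number of extra bits?
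\end{remark}

\end{document}
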